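# Stochastic Optimization of PCA in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Stochastic Gradient (MSG) finds an $\epsilon$-suboptimal $k$-dimensional principal subspace of $\mathbb R^d$ from $k/\epsilon^2$ samples, which contain $dk/\epsilon^2$ entries. We show that if the samples are bounded, or come with their norms, it is enough to read $\tilde O(dk/\epsilon+k^2/\epsilon^2)$ entries and spend $\tilde O(k^{\omega-2})$ operations on each. We also prove that this many entries must be read. This determines the optimal runtime up to logarithms and the matrix multiplication overhead $k^{\omega-2}$.

## 1 Introduction

Principal Component Analysis (PCA) projects vectors in $\mathbb R^d$ onto a $k$-dimensional subspace that keeps as much variance as possible. Arora, Cotter and Srebro (2013) treat the choice of subspace as stochastic optimization. The variance is that of an unknown distribution, and a method is judged by the total time it needs to come within $\epsilon$ of the optimum. Their main theorem shows that if $\mathbb E\|x\|^4\le1$, then $T$ iterations of MSG have expected suboptimality at most $\sqrt{k/T}$ (see Section 2 on the constant). An iteration costs $O(dk_t^2)$, where $k_t\ge k$ is the rank of the iterate.

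The resulting number of samples, $k/\epsilon^2$, is optimal (Gonen et al., 2016), and later work has lowered the cost per sample. Oja's method now has guarantees that need no eigengap (Allen-Zhu and Li, 2017a; Gu et al., 2026). The regret bound of Buzaglo et al. (2026, Theorem 4) gives suboptimality $\epsilon$ after $\tilde O(k/\epsilon^2)$ updates of a $d\times k$ matrix. Sketching solves the empirical problem in a time whose leading term is the size of the input (Clarkson and Woodruff, 2013). These methods read every sample in full, so none of them is faster than $dk/\epsilon^2$.

Several works read less. Gonen et al. (2016) read $r$ entries per sample, but their bounds then require at least $d/r$ times as many samples. Frieze, Kannan and Vempala (2004) show that the span of $O(k/\epsilon)$ sampled rows contains a good subspace. Their algorithm and its successors (Chia et al., 2020) assume that entries can be sampled according to their squared magnitudes, and have a runtime of higher degree in $k/\epsilon$. Bounds of order $dk/\epsilon$ are known when the entries of a positive semidefinite matrix can be queried exactly (Bakshi et al., 2020; Swartworth and Woodruff, 2024, for $k=1$). In our problem those entries are unknown expectations.

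In this paper we present the *masked power method*, which attains the guarantee of MSG in time

$$\tilde O\Big(k^{\omega-2}\Big(\frac{dk}{\epsilon}+\frac{k^2}{\epsilon^2}\Big)\Big),$$

and we prove that every algorithm needs time $\Omega(dk/\epsilon+k^2/\epsilon^2)$. For fixed $k$, the optimal runtime is therefore $\tilde\Theta(d/\epsilon+1/\epsilon^2)$, against $d/\epsilon^2$ for MSG and its successors. We need the samples to be bounded or labelled with their norms, and we show that without such information $\Omega(dk/\epsilon^2)$ entries must be read.

The method combines the block power method (Mitliagkas et al., 2013; Hardt and Price, 2014) with importance sampling of coordinates (Frieze et al., 2004; Clarkson et al., 2012). Sampling adds a great deal of noise, but little of it falls in directions of high variance. The rest is damped by the iteration and removed by one final step.

## 2 Problem Setup

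Samples $x\in\mathbb R^d$ are drawn independently from an unknown distribution. Unless stated otherwise, $\|x\|\le1$. Let $\Sigma=\mathbb E xx^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_j$, and put $\lambda_{d+1}=0$. Write $\mathrm{top}_k(\cdot)$ for the sum of the $k$ largest eigenvalues. The goal is a rank-$k$ orthogonal projection $M$ with small suboptimality

$$\mathrm{err}(M)=\mathrm{top}_k(\Sigma)-\operatorname{tr}\Sigma M .$$

Reading one entry of one sample has unit cost, as does an exact arithmetic operation or a uniform or Gaussian draw. The notation $\tilde O$ hides powers of $\log(2d/\epsilon)$. We let $\omega\le3$ be any exponent such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$, for example $\omega=2.38$. The columns of a $d\times n$ matrix can then be orthonormalized in time $\tilde O((d+n)n^{\omega-1})$, and a symmetric $n\times n$ matrix can be diagonalized to inverse-polynomial backward error in time $\tilde O(n^\omega)$ (Demmel et al., 2007; Sobczyk, 2025).

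The theorem of Arora et al. is printed with the bound $\frac12\sqrt{k/T}$, but its proof gives $\sqrt{k/T}$, and we compare with the latter. The printed constant does not hold for MSG. Take $k=1$, and let $x=T^{1/4}e_1$ with probability $1/T$ and $x=0$ otherwise. The iterate stays at $I/d$ until the first nonzero sample, so the suboptimality is at least $(1-1/e-o(1))/\sqrt T$ as $d,T\to\infty$.

## 3 The Masked Power Method

The method has one parameter, a power of two $\gamma\le1/(2k)$. Put $\ell=\log(2d/\gamma)$.

### 3.1 Masked estimates

We first *calibrate* the sampling weights. Read $\lceil16k\ell\rceil$ samples in full, let $Z$ be an orthonormal basis of their span, and put $Q=I-ZZ^T$. Read $\lceil16\ell/\gamma\rceil$ further samples in full, and let $a_i$ be the average of $x_i^2+(Qx)_i^2$ over them. Set

$$w_i=2a_i+2\gamma+(ZZ^T)_{ii}/k,\qquad\text{so that}\qquad\|w\|_1=O(\ell+d\gamma).$$

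**Lemma 3.1.** *With probability at least $1-\gamma$,*

$$Q\Sigma Q\preceq I/k\quad\text{and}\quad w_i\ge\Sigma_{ii}+(Q\Sigma Q)_{ii}+(ZZ^T)_{ii}/k+\gamma\ \text{ for all }i.\tag{3.1}$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). For $n$ i.i.d. positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $R$, the average has an eigenvalue below $1/2$ with probability at most $re^{-n/(8R)}$.

Apply it to $(\Sigma+I/k)^{-1/2}(xx^T+I/k)(\Sigma+I/k)^{-1/2}$ with $R=2k$. Except with probability $\gamma/2$, the empirical second moment $\hat\Sigma$ of the first batch satisfies $\Sigma\preceq2\hat\Sigma+I/k$. Since $Q\hat\Sigma=0$, the first claim follows.

The second claim is immediate when $\Sigma_{ii}+(Q\Sigma Q)_{ii}\le\gamma$. Otherwise the case $r=1$, $R=2/\gamma$ shows that $a_i$ is at least half its mean, except with probability $\gamma/(2d)$. ∎

From now on we condition on a calibration satisfying (3.1).

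Given a positive vector $p$, draw $m=\lceil\|p\|_1\rceil$ indices independently from $q=p/\|p\|_1$. A *mask of rate $p$* is the average $\Xi$ of $e_ie_i^T/q_i$ over the drawn indices. It has mean $I$, and for $H\succeq0$,

$$\mathbb E(\Xi-I)H(\Xi-I)=\tfrac1m\big(\operatorname{diag}(H_{ii}/q_i)-H\big)\preceq\operatorname{diag}(H_{ii}/p_i).\tag{3.2}$$

To use fast matrix multiplication, we share each mask among $k$ samples. Sharing is harmless only in directions of variance $O(1/k)$, so we first estimate and subtract the component along $Z$. We do so by an iteration modelled on the golfing scheme of Gross (2011). Let $s=\lceil\log_2k\rceil$, take independent masks $\Xi,\Xi_1,\dots,\Xi_s$ of rate $p$, and put

$$\Omega_0=I,\qquad\Omega_j=(I-ZZ^T\Xi_j)\Omega_{j-1},\qquad\Theta=(\Xi-I)\Omega_s .$$

Let $\Theta'$ be an independent copy of $\Theta$, and let the columns of $X\in\mathbb R^{d\times k}$ be fresh samples. A *masked estimate of rate $p$* is

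$$A=\tfrac1k(I+\Theta)XX^T(I+\Theta')^T .$$

Its mean is $\Sigma$. For $k=1$ it is simply $\Xi xx^T\Xi'$.

**Lemma 3.2.** *Let $0<\mu\le1/k$ and $p\ge2w/\mu$. Let $0\preceq H\preceq I$ satisfy $H_{ii}\le p_i$ for all $i$, and put $E=A-\Sigma$.*

*(a) If $\Sigma H\Sigma\preceq\lambda\Sigma$ for some $\lambda\ge\mu$, then $\mathbb E\,E^THE\preceq\frac8k(\Sigma+\lambda I)$.*

*(b) $\mathbb E\|H^{1/2}EH^{1/2}\|_F^2\le31/k$.*

*Proof.* Since $Q\Omega_{j-1}=Q$, we have $\Omega_j=Q-ZZ^T(\Xi_j-I)\Omega_{j-1}$. Also $(ZZ^T)_{ii}\le p_i/2$. Hence (3.2) gives

$$\mathbb E\,\Omega_j^T\Omega_j\preceq Q+\tfrac12\mathbb E\,\Omega_{j-1}^T\Omega_{j-1},$$

and therefore

$$\mathbb E\,\Theta^TH\Theta\preceq\mathbb E\,\Omega_s^T\Omega_s\preceq H_0:=2Q+I/k .$$

Here $\|H_0\|\le3$, and $\Sigma H_0\Sigma\preceq3\Sigma/k$ by (3.1).

Next, the diagonal of $\mathbb E\,\Omega_j\Sigma\Omega_j^T$ is at most $w$. This holds for $j=0$. If it holds for $j-1$, then (3.2) gives $\mathbb E\,\Omega_j\Sigma\Omega_j^T\preceq Q\Sigma Q+\mu ZZ^T$, so it holds for $j$. One more use of (3.2) yields $\mathbb E\,\Theta\Sigma\Theta^T\preceq\mu I$.

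With $\hat\Sigma=XX^T/k$, write

$$E=\Theta\hat\Sigma(I+\Theta')^T+(\hat\Sigma-\Sigma)(I+\Theta')^T+\Sigma\Theta'^T .$$

The cross terms in $E^THE$ have mean zero. For every fixed $G\succeq0$ we have $\mathbb E(\hat\Sigma-\Sigma)G(\hat\Sigma-\Sigma)\preceq\|G\|\Sigma/k$. In particular $\mathbb E\,\hat\Sigma H_0\hat\Sigma\preceq6\Sigma/k$. It follows that

$$\mathbb E\,E^THE\preceq\tfrac7k\,\mathbb E(I+\Theta')\Sigma(I+\Theta')^T+\mathbb E\,\Theta'\Sigma H\Sigma\Theta'^T .$$

In case (a), the right side is at most $\frac7k(\Sigma+\mu I)+\lambda\mu I\preceq\frac8k(\Sigma+\lambda I)$. For (b), its trace against $H$ is at most $\frac7k\operatorname{tr}\Sigma(H+H_0)+\operatorname{tr}H\Sigma H_0\Sigma\le31/k$. ∎

### 3.2 The algorithm and its guarantee

Below, $\mathrm{orth}$ denotes Gram–Schmidt orthonormalization and $\sigma=\gamma/\sqrt d$. Each $G_t$ is a fresh $d\times k$ matrix of independent standard complex Gaussians.

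1. Calibrate as in Section 3.1.
2. For each *level* $\lambda\in\{1,\frac12,\frac14,\dots,\gamma\}$, put $\mu=\min(\lambda,1/k)$ and $n=\lceil\mu/\gamma\rceil$. Start from $U_0=\mathrm{orth}(G_0)$ and iterate
$$U_t=\mathrm{orth}\big((\lambda I+A_t)U_{t-1}+\sigma G_t\big),\qquad t=1,\dots,n,$$
where $A_t$ averages $\lceil240/(k\gamma)\rceil$ independent masked estimates of rate $2w/\mu$. Keep $U_\tau$, with $\tau$ uniform on $\{0,\dots,n-1\}$.
3. Let $\mathcal Y\subseteq\mathbb R^d$ be spanned by the real and imaginary parts of all kept columns. Read $1/\gamma$ fresh samples in full, with empirical second moment $\hat\Sigma$. Put $\mathcal W=\mathcal Y+\hat\Sigma\mathcal Y$, and let $P_{\mathcal W}$ be the projection onto it.
4. Let $\bar A$ average $\lceil(k\gamma)^{-2}\rceil$ independent masked estimates of rate $p_i=2kw_i+(P_{\mathcal W})_{ii}$. Return the rank-$k$ projection $M$ with range in $\mathcal W$ that maximizes $\operatorname{tr}\bar AM$.

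**Theorem 1.** *Let $1\le k\le d$ and $0<\epsilon\le1$. For a suitable $\gamma$ of order $\epsilon/(k\log^3(2d/\epsilon))$, and every distribution on the unit ball, the masked power method satisfies $\mathbb E\,\mathrm{err}(M)\le\epsilon$. It makes one pass over $\tilde O(k/\epsilon^2)$ samples and stores $\tilde O(dk)$ numbers. It reads*

$$\tilde O\Big(\frac{dk}{\epsilon}+\frac{k^2}{\epsilon^2}\Big)\ \text{ entries, and runs in time }\ \tilde O\Big(\frac{dk^{\omega-1}}{\epsilon}+\frac{k^{\omega}}{\epsilon^2}\Big).$$

We bound the resources in Section 3.3 and the suboptimality in Section 4. First we recover the bound for MSG under its own moment assumption, with no logarithmic loss in the number of samples.

**Corollary 2.** *Assume $\mathbb E\|x\|^4\le1$ in place of boundedness. Suppose that $T\ge k$ samples are stored with labels $\beta_t\ge\|x_t\|$ satisfying $\mathbb E\beta_t^2\le1$, such as their norms. For every $\zeta\in(0,1]$ one can find a rank-$k$ projection with*

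$$\mathbb E\,\mathrm{err}(M)\le(1+\zeta)\sqrt{k/T}\qquad\text{in time}\qquad\tilde O\big(k^{\omega-2}(d\sqrt{kT}/\zeta+kT/\zeta^2)\big).$$

*Proof.* Let $\hat\Sigma$ be the empirical second moment and $b=\frac1T\sum_t\beta_t^2$. If $b=0$, return any projection. Otherwise apply Theorem 1 with $\epsilon=\zeta\sqrt{k/T}$ to the distribution that picks $x_t/\beta_t$ with probability proportional to $\beta_t^2$. Its second moment is $\hat\Sigma/b$. For an optimal projection $M^*$,

$$\mathbb E\,\mathrm{err}(M)=\mathbb E\operatorname{tr}\hat\Sigma(M^*-M)+\mathbb E\operatorname{tr}(\hat\Sigma-\Sigma)M\le\epsilon\,\mathbb Eb+\sqrt k\,\mathbb E\|\hat\Sigma-\Sigma\|_F\le\epsilon+\sqrt{k/T}.\qquad∎$$

### 3.3 Implementation and runtime

No $d\times d$ matrix is formed. We have $\Omega_jX=X-Zc_j$, where $c_0=0$ and

$$c_j=c_{j-1}+Z^T\Xi_j(X-Zc_{j-1}),\qquad(I+\Theta)X=Zc_s+\Xi(X-Zc_s).$$

These formulas involve only the rows of $X$ chosen by the masks. The masks are drawn before the samples arrive, in constant time per index from an alias table.

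Let $U$ have $\tilde O(k)$ columns, with $Z^TU$ precomputed. For one masked estimate, $AU$ equals $Zc$ for some small matrix $c$, plus a matrix with at most $m$ nonzero rows. Finding $c$ and these rows takes $\tilde O(mk)$ reads and $\tilde O((m+k)k^{\omega-1})$ operations. When averaging estimates, we add up the matrices $c$ and multiply by $Z$ once.

A level of Step 2 uses $O(\mu/(k\gamma^2))$ estimates, with $m+k=\tilde O((1+d\gamma)/\mu)$. The same is true of Step 4 with $\mu=1/k$, because $\dim\mathcal W=O(k\ell)$. Altogether the estimates use $\tilde O(1/(k\gamma^2))$ samples and $\tilde O(d/\gamma+1/\gamma^2)$ reads, and take time $\tilde O(k^{\omega-2}(d/\gamma+1/\gamma^2))$.

The remaining work consists of $\tilde O(1/(k\gamma))$ dense operations costing $\tilde O(dk^{\omega-1})$ each. There are $O(1)$ of them per iteration, $O(1)$ per group of $k$ samples in Steps 1 and 3, and a final diagonalization. Steps 1 and 3 read $\tilde O(d/\gamma)$ entries. At any time we hold $\tilde O(k)$ vectors. Since $1/\gamma=\tilde O(k/\epsilon)$, the resource bounds of Theorem 1 follow.

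## 4 Suboptimality and the Volume of the Iterates

We follow the logarithm of the volume spanned by the unnormalized iterates, as Allen-Zhu and Li (2017b) do for one vector and Buzaglo et al. (2026) do for $k$. Here the volume is measured in coordinates that discount directions of low variance.

### 4.1 A single level

Fix a level $\lambda$ and an integer $1\le h\le k$ with $\lambda_h\ge\lambda$. Put

$$\delta=\gamma/\lambda,\qquad S=\Sigma+\lambda I,\qquad C=\Sigma+\gamma I,\qquad L=C^{1/2}S^{-1},$$

$$s_j=\lambda_j+\lambda,\qquad f_j=\max(0,1-\lambda_j/\lambda),\qquad F=\sum_jf_jv_jv_j^T .$$

The choice of $n$, together with $h\lambda\le\operatorname{tr}\Sigma\le1$, gives

$$n\delta\le2,\qquad h\lambda/n\le k\gamma .\tag{4.1}$$

As $U_{t-1}$ has orthonormal columns, we may take $G_t=\Gamma_tU_{t-1}$ for $t\ge1$, with independent $d\times d$ standard complex Gaussian matrices $\Gamma_t$. Let $G$ be the first $h$ columns of $G_0$, and put

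$$B_t=\lambda I+A_t+\sigma\Gamma_t,\qquad\Phi_t=LB_t\cdots B_1G,\qquad\operatorname{vol}\Phi=\det(\Phi^*\Phi)^{1/2}.$$

The first $h$ columns of $U_t$ span the range of $L^{-1}\Phi_t$. Each $B_t$ is a bounded matrix plus an independent Gaussian one, so $\log\operatorname{vol}\Phi_t$ is integrable. In the new coordinates,

$$LB_tL^{-1}=(I+\Delta_t+\Delta_t')S,\qquad\Delta_t=L(A_t-\Sigma)C^{-1/2},\qquad\Delta_t'=\sigma L\Gamma_tC^{-1/2}.$$

The matrix $H=\lambda L^2$ satisfies $H\preceq I$, $H\preceq C/\lambda$ and $\Sigma H\Sigma\preceq\lambda\Sigma$. By (3.1), $H_{ii}\le w_i/\lambda\le2w_i/\mu$. Lemma 3.2(a) therefore applies, and gives

$$\mathbb E\,\Delta_t^T\Delta_t\preceq\tfrac1{30}\,\delta SC^{-1}\preceq\tfrac1{30}(2\delta I+F).\tag{4.2}$$

The second inequality holds because $y\mapsto\delta(y+\lambda)/(y+\gamma)$ is convex on $[0,\infty)$, equals $1$ at $0$, and is at most $2\delta$ for $y\ge\lambda$. We also have $\mathbb E\,\Delta_t'^*\Delta_t'=\sigma^2\operatorname{tr}(L^2)\,C^{-1}\preceq\delta I$.

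The main step is that the volume grows almost as fast as it would without noise.

**Lemma 4.1.** $\ \mathbb E\log\operatorname{vol}\Phi_n-\mathbb E\log\operatorname{vol}\Phi_0\ge n\sum_{j\le h}\log s_j-O(h\ell^2)$.

*Proof.* See Appendix A. ∎

Such growth forces a typical iterate to be good. Let $P_t$ be the projection onto the range of $S\Phi_t$. This is the image under $C^{1/2}$ of the span of the first $h$ columns of $U_t$.

**Lemma 4.2.** *Suppose that $\lambda_{h+1}\le\theta\le\lambda_h$ for some $\theta\in[\lambda,2\lambda]$. Put $\pi_j=v_j^TP_\tau v_j$ and*

$$\mathcal E=\sum_{j\le h}(1-\pi_j)\min(\lambda_j-\theta,\lambda)+\sum_{j>h}\pi_j(\theta-\lambda_j).$$

*Then $\mathbb E\,\mathcal E=O(k\gamma\ell^2)$.*

*Proof.* Write $S\Phi_t=WR$, where $W$ has $h$ orthonormal columns. Concavity of $\log\det$ and the two variance bounds give

$$\mathbb E[\log\operatorname{vol}\Phi_{t+1}\mid\Phi_t]\le\log|\det R|+\tfrac12\log\det W^*\big((1+2\delta)I+\tfrac1{30}F\big)W\le\log|\det R|+h\delta+\tfrac1{60}\operatorname{tr}P_tF .$$

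Jensen's inequality, applied in an eigenbasis of $W^*S^{-2}W$, gives

$$\log\operatorname{vol}\Phi_t=\log|\det R|+\tfrac12\log\det W^*S^{-2}W\ge\log|\det R|-\operatorname{tr}P_t\log S .$$

Subtract, average over $0\le t<n$, and use Lemma 4.1:

$$\mathbb E\Big[\sum_{j\le h}\log s_j-\sum_j\pi_j\log s_j-\frac1{60}\sum_j\pi_jf_j\Big]\le h\delta+O(h\ell^2/n).$$

Since $\sum_j\pi_j=h$ and $f_j=0$ for $j\le h$, the bracket equals

$$\sum_{j\le h}(1-\pi_j)\log\frac{s_j}{\theta+\lambda}+\sum_{j>h}\pi_j\Big(\log\frac{\theta+\lambda}{s_j}-\frac{f_j}{60}\Big).$$

Now $\theta+\lambda\le3\lambda$. For $j\le h$ the logarithm is at least $\min(\lambda_j-\theta,\lambda)/(4\lambda)$. For $j>h$ it is at least $(\theta-\lambda_j)/(3\lambda)$, while $f_j\le(\theta-\lambda_j)/\lambda$. The bracket is thus at least $\mathcal E/(4\lambda)$, and (4.1) finishes the proof. ∎

### 4.2 Combining the levels

Let $\Pi$ be the projection onto $C^{1/2}\mathcal Y$. As Hermitian matrices, $\Pi\succeq P_\tau$ for every level and every admissible $h$.

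**Lemma 4.3.** $\ \mathbb E\,\mathrm{top}_k(\Pi\Sigma\Pi)\ge\mathrm{top}_k(\Sigma)-O(k\gamma\ell^3)$.

*Proof.* Let $k'$ count the indices $j\le k$ with $\lambda_j\ge\gamma$. The other indices contribute at most $k\gamma$ to $\mathrm{top}_k(\Sigma)$. We may thus assume $k'\ge1$ and compare with $\mathrm{top}_{k'}(\Sigma)$.

Let $\lambda_*$ be the level with $\lambda_*\le\lambda_{k'}<2\lambda_*$. Let $g<k'$ count the eigenvalues that are at least $4\lambda_*$, and put $\Sigma'=\sum_{j>g}\lambda_jv_jv_j^T$. The matrices $\Pi\Sigma\Pi$ and $\Sigma^{1/2}\Pi\Sigma^{1/2}$ have the same spectrum. Testing the latter on $v_1,\dots,v_g$ and on $k'-g$ vectors orthogonal to them gives

$$\mathrm{top}_k(\Pi\Sigma\Pi)\ge\sum_{j\le g}\lambda_jv_j^T\Pi v_j+\mathrm{top}_{k'-g}(\Sigma'^{1/2}\Pi\Sigma'^{1/2}).\tag{4.3}$$

*The first term.* Each $\lambda_j$ with $j\le g$ lies in $[2\lambda,4\lambda)$ for some level $\lambda\ge2\lambda_*$. At such a level, apply Lemma 4.2 with $\theta=\lambda$ and $h=\#\{i:\lambda_i\ge\lambda\}<k'$. Then

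$$\sum_{j:\,2\lambda\le\lambda_j<4\lambda}\lambda_j(1-v_j^T\Pi v_j)\le4\mathcal E .$$

There are $O(\ell)$ levels, so the first term of (4.3) has mean at least $\sum_{j\le g}\lambda_j-O(k\gamma\ell^3)$.

*The second term.* Apply Lemma 4.2 at level $\lambda_*$, with $h=k'$ and $\theta=\lambda_{k'}$. Write $P_\tau=WW^*$ with $W^*W=I$, and put $\nu=\sum_{j\le g}(1-\pi_j)$, so that $\lambda_*\nu\le\mathcal E$. The second term of (4.3) is at least $\mathrm{top}_{k'-g}(W^*\Sigma'W)$. Moreover,

$$W^*\Sigma'W\preceq4\lambda_*\Big(I-\sum_{j\le g}W^*v_jv_j^TW\Big).$$

The subtracted matrix has rank at most $g$, so the $g$ smallest eigenvalues of the right side sum to $4\lambda_*\nu$. Hence

$$\mathrm{top}_{k'-g}(W^*\Sigma'W)\ge\sum_{j>g}\pi_j\lambda_j-4\mathcal E .$$

Finally, $\sum_{j>g}\pi_j=k'-g+\nu$, and $\lambda_j-\theta\le3\lambda_*$ for $j>g$. Therefore

$$\sum_{g<j\le k'}\lambda_j-\sum_{j>g}\pi_j\lambda_j=\sum_{g<j\le k'}(1-\pi_j)(\lambda_j-\theta)+\sum_{j>k'}\pi_j(\theta-\lambda_j)-\theta\nu\le3\mathcal E .$$

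The second term of (4.3) is thus at least $\sum_{g<j\le k'}\lambda_j-7\mathcal E$. ∎

### 4.3 Proof of Theorem 1

The subspace $C^{1/2}\mathcal Y$ is good, but it cannot be computed. Step 3 completes the half power of $\Sigma$ to a whole one, a device also used by Swartworth and Woodruff (2024). We bound its sampling error as in Frieze et al. (2004).

Condition on $\mathcal Y$, which has dimension at least $k$. Choose a matrix $Y$ with $k$ columns in $\mathcal Y$ such that $Y^TCY=I$ and $\operatorname{tr}Y^TC\Sigma Y=\mathrm{top}_k(\Pi\Sigma\Pi)$. Then $Y^T\Sigma Y\preceq I$, which implies

$$\Sigma YY^T\Sigma\preceq\Sigma,\qquad\|\Sigma Y\|_F^2\ge\mathrm{top}_k(\Pi\Sigma\Pi)-k\gamma .$$

Let $M_0$ be a rank-$k$ projection whose range lies in $\mathcal W$ and contains the columns of $\hat\Sigma Y$. Then

$$\operatorname{tr}\Sigma M_0\ge\|M_0\Sigma Y\|_F^2=\|\Sigma Y\|_F^2-\|(I-M_0)(\Sigma-\hat\Sigma)Y\|_F^2 .$$

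The last term has mean at most $\gamma\,\mathbb E\|x\|^2\|Y^Tx\|^2\le k\gamma$. By Lemma 4.3, $\mathbb E\,\mathrm{err}(M_0)=O(k\gamma\ell^3)$.

Step 4 ensures $\operatorname{tr}\bar AM\ge\operatorname{tr}\bar AM_0$, and $\|M-M_0\|_F\le\sqrt{2k}$. Lemma 3.2(b), with $H=P_{\mathcal W}$ and $\mu=1/k$, gives

$$\mathbb E\operatorname{tr}\Sigma(M_0-M)\le\sqrt{2k}\;\mathbb E\|P_{\mathcal W}(\bar A-\Sigma)P_{\mathcal W}\|_F\le\sqrt{62}\,k\gamma .$$

Diagonalizing only to backward error $\gamma$ adds $O(k\gamma)$, and a failure of (3.1) adds at most $\gamma$. Hence $\mathbb E\,\mathrm{err}(M)=O(k\gamma\ell^3)$, which is at most $\epsilon$ when the constant in the choice of $\gamma$ is small enough. ∎

## 5 Lower Bounds

In this section an algorithm may use any number of samples, revisit them, and choose each entry adaptively. It may read at most $N$ entries.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $d\ge2k$ and every such algorithm.*

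*(a) For some distribution on the unit ball, $\mathbb E\,\mathrm{err}(M)\ge c\min\{1,\ dk/N+k/\sqrt N\}$.*

*(b) For some distribution with $\mathbb E\|x\|^4\le1$, given without labels, $\mathbb E\,\mathrm{err}(M)\ge c\min\{1,\sqrt{dk/N}\}$.*

By (a), suboptimality $\epsilon<c$ requires $\Omega(dk/\epsilon+k^2/\epsilon^2)$ reads. Taking $\beta_t=1$ shows that this also holds in the setting of Corollary 2. By (b), the $O(dk/\epsilon^2)$ time that it takes to compute missing labels cannot be avoided by any other method.

*Proof.* We use two families of distributions. Part (a) follows by taking the worse of the two.

*Hidden coordinates.* Form $k$ disjoint blocks of $r=\lfloor d/k\rfloor\ge2$ coordinates, and choose $i_a$ uniformly from block $a$, independently for each $a$. Put $p=\min\{1/(2k),\,rk/(128N)\}$. A sample equals each $e_{i_a}$ with probability $p$ and is zero otherwise. Thus $\mathrm{err}(M)=p\sum_a(1-M_{i_ai_a})$.

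Let $\mathcal G_a$ be the event that at most $r/(16p)$ entries of block $a$ are read and all of them are zero. Condition on the algorithm's coins and on the data with block $a$ set to zero. This fixes a *null run* on the modified data, which the true run follows until it reads a one in block $a$.

Under this conditioning, $i_a$ is uniform, and any given entry of block $a$ is a one with probability at most $2p/r$. So the first $\lfloor r/(16p)\rfloor$ reads in that block find a one with probability at most $1/8$. In particular, the conditional probability of $\mathcal G_a$ is either zero or at least $7/8$. On $\mathcal G_a$ the output is that of the null run. Writing $\operatorname{tr}_a$ for the trace over block $a$, we obtain

$$\mathbb E[M_{i_ai_a}1_{\mathcal G_a}]\le\frac8{7r}\,\mathbb E[\operatorname{tr}_a(M)1_{\mathcal G_a}].$$

The right sides sum to at most $4k/7$. At most $16pN/r\le k/8$ blocks receive more than $r/(16p)$ reads, so $\sum_a\Pr(\mathcal G_a^c)\le k/4$. Therefore

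$$\mathbb E\,\mathrm{err}(M)\ge\tfrac5{28}kp,\qquad\text{where }kp\ge\min\{1/2,\ dk/(256N)\}.$$

This is the first term in (a). Multiplying the samples by $(kp)^{-1/4}$ makes $\mathbb E\|x\|^4=1$ and turns the bound into $\frac5{28}\sqrt{kp}$, which proves (b).

*Biased pairs.* We adapt the construction that Gonen et al. (2016) use to count samples. Put $\beta=\min\{1/2,\,k/(12\sqrt N)\}$ and draw $\theta\in\{\pm1\}^k$ uniformly. A sample is $e_j$ with probability $p_j$ and zero with probability $1/2$, where

$$p_{2a-1}=\frac{1+\beta\theta_a}{4k},\qquad p_{2a}=\frac{1-\beta\theta_a}{4k}.$$

With $\xi_a=M_{2a-1,2a-1}-M_{2a,2a}\in[-1,1]$, we have $\mathrm{err}(M)\ge\frac\beta{4k}\sum_a(1-\theta_a\xi_a)$.

A read is informative only if it asks for a new coordinate $j\le2k$ of a sample whose previously read coordinates, a set $J$, were all zero. It then returns one with probability

$$u=\frac{p_j}{1-\sum_{i\in J}p_i}\in\Big[\frac1{8k},\frac12\Big].$$

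Let $u_a$ be this probability after flipping $\theta_a$. The denominator is at least $1/2$ and changes by at most $\beta/(2k)$, so

$$|u-u_a|\le\frac\beta k1\{j\in\{2a-1,2a\}\}+\frac{3\beta}{4k^2}.$$

The Kullback–Leibler divergence between the two answers is at most $16k(u-u_a)^2$. Its sum over $a$ is at most $64\beta^2/k$.

By the chain rule, the divergences between the law of the transcript and its $k$ flipped versions sum to at most $64N\beta^2/k\le k/2$. Pinsker's inequality and Cauchy–Schwarz bound the sum of the total variation distances by $k/2$. Thus $\sum_a\mathbb E\,\theta_a\xi_a\le k/2$, and $\mathbb E\,\mathrm{err}(M)\ge\beta/8$. ∎

## 6 Conclusions

For bounded or norm-labelled data, the accuracy of MSG can be reached while reading a vanishing fraction of its input as $1/\epsilon$ and $d/k$ grow. Up to logarithms, and for $d\ge2k$, the masked power method is optimal in the number of samples and of entries read, and its memory is the size of a basis for its output. Its runtime is within a factor $\tilde O(k^{\omega-2})$ of optimal. We have not removed that factor or the logarithms. The analysis assumes exact arithmetic, and we have not tested the method empirically.

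## A Proof of Lemma 4.1

We control only the second moments of $\Delta_t$, so a single step may destroy a good direction. We therefore build an auxiliary run that repairs such damage by low-rank corrections. We then show that the Gaussian perturbation does almost as well as those corrections.

The second part rests on Jensen's formula, which Buzaglo et al. (2026) apply to the step size of Oja's method. We apply it to the entries of the perturbation.

**Lemma A.1.** *Let $\phi(B)=\det(K_1BK_2)$ for fixed matrices $K_1,K_2$, and let $\Gamma$ have independent standard complex Gaussian entries. For fixed $B$, $R$ and $\sigma>0$,*

$$\mathbb E\log|\phi(B+\sigma\Gamma)|\ge\log|\phi(B+R)|-\operatorname{rank}(R)\log(1+2\|R\|/\sigma).$$

*Proof.* A standard complex Gaussian $g$ has uniform phase and $\mathbb E\log|g|>-\log2$. For $c_0,c_1\in\mathbb C$ and $r\ge0$, Jensen's formula gives

$$\mathbb E\log|c_0+c_1\sigma g|=\mathbb E\log\max(|c_0|,\sigma|c_1g|)\ge\log\max(|c_0|,\sigma|c_1|/2)\ge\log|c_0+c_1r|-\log(1+2r/\sigma).$$

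By unitary invariance, we may assume that $R$ is diagonal and nonnegative. The function $\phi$ is affine in each entry of its argument. Replace the entries of $\sigma\Gamma$ by those of $R$, one at a time. The zero entries of $R$ cost nothing. ∎

*Proof of Lemma 4.1.* Let $V=[v_1,\dots,v_h]$ and $\Lambda=\operatorname{diag}(s_1,\dots,s_h)$.

**The auxiliary run.** We construct real matrices $W_t=V+X_t$ with $X_0=0$, $V^TX_t=0$ and $\|X_t\|\le1$. The normalization $V^TW_t=I$ is that of Allen-Zhu and Li (2017a) and Huang et al. (2021). Given $X_{t-1}$, put

$$\bar X=SX_{t-1}\Lambda^{-1},\qquad Y=V+\bar X,\qquad D=\Delta_tY,\qquad z_t=\|D\|_F^2 .$$

Then $V^T\bar X=0$, $\|\bar X\|\le1$ and $\|I-YV^T\|\le\sqrt2$. Also $(I+\Delta_t)SW_{t-1}=(Y+D)\Lambda$.

Split the singular value decomposition of $D$ as $D=D'+D''$, where $D''$ holds the singular values above $1/2$. Put $J_t=I+V^TD'$, so that $\|J_t^{-1}\|\le2$. We have

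$$(Y+D')J_t^{-1}=V+X',\qquad X'=\bar X+(I-YV^T)D'J_t^{-1},\qquad V^TX'=0 .$$

Obtain $X_t$ from $X'$ by setting the singular values above $1$ to zero, and let $\rho_t$ be their number. With $R_t=-\big(D''+(X'-X_t)J_t\big)\Lambda V^T$, this gives

$$\big((I+\Delta_t)S+R_t\big)W_{t-1}=W_tJ_t\Lambda,\qquad\operatorname{rank}R_t\le4z_t+\rho_t .\tag{A.1}$$

**Few corrections are needed.** We have $D'J_t^{-1}-D=-D''-D'V^TD'J_t^{-1}$. The nuclear norm of this matrix is at most $2\|D''\|_F^2+2\|D'\|_F^2=2z_t$. Expanding the square gives

$$\|X_t\|_F^2+\rho_t\le\|X'\|_F^2\le\|\bar X\|_F^2+2\langle\bar X,(I-YV^T)D\rangle+(4\sqrt2+8)z_t .$$

Let $\mathbb E_t$ denote expectation given $\Delta_1,\dots,\Delta_{t-1}$, so that $\mathbb E_tD=0$. Since $FV=0$ and $\|Y\|_F^2\le2h$, (4.2) gives $\mathbb E_tz_t\le\frac1{30}(4\delta h+\operatorname{tr}\bar X^TF\bar X)$. Hence

$$\mathbb E_t\big[\|X_t\|_F^2+\rho_t+z_t\big]\le\|\bar X\|_F^2+15\,\mathbb E_tz_t\le\sum_{j>h}(1+f_j/2)\|v_j^T\bar X\|^2+2\delta h .$$

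For $j>h$ we have $s_j/s_h\le1-f_j/2$. This is clear if $f_j=0$, and otherwise $s_j=\lambda(2-f_j)$ while $s_h\ge2\lambda$. Thus $\|v_j^T\bar X\|\le(1-f_j/2)\|v_j^TX_{t-1}\|$, and the sum on the right is at most $\|X_{t-1}\|_F^2$. Telescoping and using (4.1),

$$\mathbb E\sum_{t\le n}(\rho_t+z_t)\le4h,\qquad\mathbb E\sum_{t\le n}\operatorname{rank}R_t\le16h .\tag{A.2}$$

**The auxiliary run grows quickly.** For $i\ge2$ we have $|\operatorname{tr}(V^TD')^i|\le2^{2-i}\|D'\|_F^2$. The power series of the logarithm therefore gives

$$\log|\det J_t|\ge\operatorname{tr}V^TD'-\|D'\|_F^2\ge\operatorname{tr}V^TD-2z_t .$$

Put $\tilde B_t=(I+\Delta_t)S+R_t$. By (A.1), (A.2) and $V^TW_n=I$,

$$\mathbb E\log|\det V^T\tilde B_n\cdots\tilde B_1V|=n\log\det\Lambda+\mathbb E\sum_t\log|\det J_t|\ge n\log\det\Lambda-8h .\tag{A.3}$$

**Comparison with the true run.** Condition on $A_1,\dots,A_n$. They determine all the $R_t$, and they are independent of $G$ and the $\Gamma_t$, because the masks do not depend on the iterates. Apply Lemma A.1 repeatedly to $\det(V^TLB_n\cdots B_1G)$. We replace each $\sigma\Gamma_t$ by $L^{-1}R_tL$, and $G$ by the rank-$h$ matrix $L^{-1}V$. The result is the determinant in (A.3).

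Every mask in Step 2 has norm at most $\|w\|_1/(2\gamma)$, and a masked estimate involves $O(\ell)$ masks. So $\|A_t\|\le e^{O(\ell^2)}$. The quantities $\|L\|$, $\|L^{-1}\|$, $\|C^{-1/2}\|$ and $1/\sigma$ are at most $e^{O(\ell)}$, and $\|R_t\|=O(1+\|\Delta_t\|)$. Each unit of rank therefore costs $O(\ell^2)$ in Lemma A.1. By (A.2) and (A.3),

$$\mathbb E\log\operatorname{vol}\Phi_n\ge\mathbb E\log|\det V^T\Phi_n|\ge n\log\det\Lambda-O(h\ell^2).$$

Finally, concavity of $\log\det$ gives $\mathbb E\log\operatorname{vol}\Phi_0\le\frac h2\log\operatorname{tr}L^2\le h\ell/2$. ∎
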